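\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Event-triggered formation control for triangular nonlinear multi-agent systems under Denial-of-Service attacks: trading the frequency condition for actuator memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies leader-following formation control when Denial-of-Service (DoS) attacks cut all commands simultaneously. The graph is directed and rooted at the leader. The followers have controllability index $r$ and unknown, globally Lipschitz, triangular nonlinearities. They can sense when the channel is free, and the formation is assumed invariant under the unforced dynamics. We place a linear filter of order $k\le r-1$ in each actuator channel. A distributed event-triggered law with a positive minimum inter-event time then achieves any prescribed exponential rate for any given attack length rate below $(k+1)/r$, with no condition on the attack frequency. If the frequency has a known finite bound, any length rate below one is tolerated without a filter. We also prove a converse for all deterministic causal controllers and all linear time-invariant holds of order $k$. For guarantees that cover this class of agents and are uniform in the attack, the value $(k+1)/r$ cannot be raised by more than $\frac43r^{-1/3}$, and $r-1$ is exactly the least order that covers all length rates below one at arbitrary frequency.
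\end{abstract}

\noindent\textbf{Keywords:} multi-agent system; formation control; DoS attacks; event-triggered control; generalized hold.

\section{INTRODUCTION}

A multi-agent system (MAS) keeps a formation by exchanging data over a network. A DoS attack interrupts this exchange, and unstable agents drift apart while it lasts. The basic design question is how often, and for how long, such interruptions can be tolerated.

Zhang and Yang \cite{ZY} considered Lipschitz nonlinear followers under an event-triggered optimal policy whose input is zero during attacks. Their Theorem 1 asserts exponential convergence when the attack frequency $F$ and the attack length rate $T$ satisfy
\begin{equation}\label{old}
F\le \frac{k^*}{\ln(\zeta C_4)},\qquad T<\frac{C_1-k^*}{C_1+C_2}.
\end{equation}
Here $C_1$ and $C_2$ are a decay rate and a growth rate, $\zeta C_4$ is the loss at each attack, and $0<k^*<C_1$. In their example this gives $F\le0.0319$ and $T<0.08$. Conditions of this type go back to De Persis and Tesi \cite{DT}. They also appear in \cite{Dolk} and in the recent adaptive design \cite{Sun}.

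Length rates close to one have been reached in several settings. Feng and Tesi \cite{FT} run a predictor of a known linear plant at the actuator and need $T+F\Delta<1$, where $\Delta$ is the transmission period. A similar condition gives practical consensus of single integrators \cite{Sen}, and for those agents random transmission times remove the frequency condition \cite{Cet}. Cao et al.\ \cite{Cao} need only a duration bound, but their agents are linear, their models are known, and their local feedback loops are never attacked. High gain has been used against periodic jammers \cite{SM}. In the other direction, Chitour and Sigalotti \cite{CS} showed that some controllable planar systems cannot be stabilized by static linear feedback if the input is available too small a fraction of the time.

These works use different actuators. During an attack the actuator may output zero, hold a constant, or simulate a model. We treat all three as holds of some order $k$ and ask what each order achieves. For followers with controllability index $r$, under Assumptions \ref{A1} and \ref{A2} and for a compatible formation (Section \ref{formulation}), the contributions are the following.
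\begin{enumerate}
\item A hold of order $k$ removes the frequency condition for every $T<(k+1)/r$. With $k=r-1$, both conditions in \eqref{old} are replaced by $T<1$. With the zero-input actuator of \cite{ZY}, every finite $F$ and every $T<1$ can be tolerated. The decay rate is arbitrary and the nonlinearities need not be known (Theorem \ref{main}).
\item No linear time-invariant hold of order below $r-1$ covers all $T<1$ for all such agents, whatever deterministic causal controller is used. Moreover, the value $(k+1)/r$ is asymptotically exact as $r\to\infty$ (Theorem \ref{converse} and Corollary \ref{cor}). We are not aware of an earlier result that relates the tolerable length rate to the order of the hold.
\item The design can be combined with a Lipschitz optimal policy whose cost is quadratically bounded. The attack-free cost then stays arbitrarily close to the optimum (Theorem \ref{opt}).
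\end{enumerate}

Several tools are borrowed. They are generalized holds \cite{Kab}, high-gain scaling \cite{GHO}, Riccati gains on digraphs \cite{ZLD}, relative triggering with a waiting time \cite{Tab,Dolk}, average dwell time \cite{HM}, and theorems of alternatives for matrix inequalities \cite{BV}. The converse uses an extremal seminorm in the spirit of \cite{Bar} and a volume inequality of Rogers and Shephard \cite{RS}.

Section \ref{s2} describes the model. Section \ref{s3} constructs and analyzes the controller. Section \ref{s4} proves the converse. Section \ref{s5} gives examples, and Section \ref{s6} concludes.

\section{PROBLEM STATEMENT AND PRELIMINARIES}\label{s2}

Throughout, $|\cdot|$ is the Euclidean norm and $\D=d/dt$. The letter $C$ denotes constants that do not depend on the attack signal or on the initial error.

\subsection{Graph theory}
There are $N$ followers and one leader. The weight $a_{ij}\ge0$ is positive when follower $i$ hears follower $j$, and $b_i\ge0$ is positive when it hears the leader. Let $\mathcal L$ be the Laplacian of the followers and $H=\mathcal L+\diag(b_i)$.

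\begin{Assumption}\label{A1}
Every follower is reached from the leader by a directed path.
\end{Assumption}

Then $H$ is a nonsingular M-matrix. By \cite[Chapter 6]{BP}, there are a positive diagonal matrix $\Xi$ and a number $g>0$ such that
\begin{equation}\label{graph}
g(\Xi H+H^\top\Xi)\succeq\Xi .
\end{equation}

\subsection{Problem formulation}\label{formulation}
As in \cite{ZY}, the agents obey
\begin{equation}\label{plant}
\dot x_i=Ax_i+Bu_i+f_i(x_i),\qquad \dot x_0=f_0(x_0),\qquad x_i\in\R^n .
\end{equation}
The leader's trajectory is assumed to exist for all $t\ge0$. Given offsets $\iota_i$, put $\xi_i=x_i-x_0-\iota_i$. The local formation error is
\[
e_i=\sum_j a_{ij}(\xi_i-\xi_j)+b_i\xi_i .
\]
Since $e=(H\otimes I)\xi$, the norms $|e|$ and $|\xi|$ are equivalent. Let $\mathcal R_j=\im[B,AB,\dots,A^{j-1}B]$.

\begin{Assumption}\label{A2}
The pair $(A,B)$ is controllable, and $r$ is the least integer with $\mathcal R_r=\R^n$. For $i\ge1$, the map $f_i$ is globally $\gamma$-Lipschitz and triangular, meaning that
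\[
f_i(x+v)-f_i(x)\in\mathcal R_j\qquad\text{for all }x\in\R^n,\ v\in\mathcal R_j,\ 1\le j\le r .
\]
\end{Assumption}

Triangularity is automatic if $\rank B=n$, as in the example of \cite{ZY}. It also covers matched and strict-feedback nonlinearities. Some restriction is needed when $\rank B<n$ and $\gamma$ is arbitrary, because $f_i(x)=-Ax$ destroys stabilizability.

The formation mismatch is
\[
\omega_i(t)=A(x_0+\iota_i)+f_i(x_0+\iota_i)-f_0(x_0),\qquad \bar\omega=\sup_{i,t}|\omega_i(t)| .
\]
We call the formation \emph{compatible} if $\bar\omega=0$.

\begin{remark}\label{mismatch}
No condition on the mismatch is stated in \cite{ZY}, but one is needed there too. With zero input, $\dot\xi_i=\omega_i+O(|\xi_i|)$ during an attack. If $\omega_i$ is a nonzero constant and attacks of a fixed length recur, however rarely, then $\xi_i$ cannot tend to zero.
\end{remark}

By Brunovsk\'y's theorem \cite{Bru}, there are coordinates and matrices $K_0,G$ with the following properties. The matrix $J=A+BK_0$ is a direct sum of $p=\rank B$ nilpotent upper Jordan blocks, the largest of size $r$. The columns of $BG$ are the last unit vectors of these blocks. We use these coordinates from now on.

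The \emph{depth} of a coordinate is its distance from the end of its block. Thus $\mathcal R_j$ is spanned by the coordinates of depth less than $j$. The tracking error obeys
\begin{equation}\label{err}
\dot\xi_i=J\xi_i+Bu_i+\phi_i+\omega_i,\qquad
\phi_i=f_i(x_0+\iota_i+\xi_i)-f_i(x_0+\iota_i)-BK_0\xi_i .
\end{equation}
Let $D_\theta$ multiply each coordinate of depth $j$ by $\theta^j$. By Assumption \ref{A2}, the components of $\phi_i$ of depth $j$ depend only on the coordinates of $\xi_i$ of depth at least $j$. Hence there is $\gamma_1$, independent of $\theta$, such that
\begin{equation}\label{scale}
D_\theta J=\theta JD_\theta,\qquad D_\theta B=B,\qquad |D_\theta\phi_i|\le\gamma_1|D_\theta\xi_i|\qquad(\theta\ge1).
\end{equation}

\subsection{DoS attack model}
An attack signal is a right-continuous function $\alpha:[0,\infty)\to\{0,1\}$ with finitely many jumps on each bounded interval. When $\alpha=0$, no measurement or command gets through. When $\alpha=1$, each follower can monitor its neighborhood error, as in \cite{ZY}. The followers know the current value of $\alpha$, but not its future.

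Let $\Omega(s,t)=\int_s^t(1-\alpha)$, and let $\mathsf n(s,t)$ be the number of attacks that start in $[s,t]$.

\begin{Definition}[\cite{DT}]
Fix $\kappa\ge0$. The attack has \emph{length rate} $T$ if
\begin{equation}\label{dur}
\Omega(s,t)\le\kappa+T(t-s)\qquad(0\le s\le t).
\end{equation}
It has \emph{frequency} $F$ if
\begin{equation}\label{freq}
\mathsf n(s,t)\le\kappa+F(t-s)\qquad(0\le s\le t).
\end{equation}
\end{Definition}

In \cite{ZY} these bounds are imposed only for $s=0$, with $\kappa=0$. Theorem \ref{main} covers that version as well.

\begin{Definition}
The actuators have a \emph{hold of order $k$} if there is a fixed monic real polynomial $\pi$ of degree $k$ such that $\pi(\D)u_i=0$ on every attack interval.
\end{Definition}

Order $0$ is the zero-input actuator of \cite{ZY}. Keeping the last input has order $1$, with $\pi(z)=z$. Simulating an $n$-dimensional linear closed loop has order $n$.

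The objective is a bound $|e(t)|\le Ce^{-\eta t}|e(0)|$ that holds for all admissible attacks.

\section{Event-triggered Controller Design}\label{s3}

Fix $0\le k\le r-1$ and a gain $\theta\ge1$. Follower $i$ receives a command $\nu_i=(\nu_{i0},\dots,\nu_{ik})$, with $\nu_{ij}\in\R^p$, which is lost during attacks. Its actuator is
\begin{equation}\label{filter}
u_i=\theta G(w_{i1}+\alpha\nu_{i0}),\qquad
\dot w_{ij}=\theta(-w_{ij}+w_{i,j+1}+\alpha\nu_{ij})\quad(1\le j\le k),
\end{equation}
where $w_{i,k+1}\equiv0$ and $w_{ij}(0)=0$. This is a hold of order $k$ with $\pi(z)=(z+\theta)^k$. It uses no measurement and no model of $f_i$.

Put $w_i=(w_{i1},\dots,w_{ik})$ and $\zeta_i=(D_\theta\xi_i,w_i)$. By \eqref{err} and \eqref{scale},
\begin{equation}\label{ext}
\dot\zeta_i=\theta(\cA\zeta_i+\alpha\cB\nu_i)+\psi_i,\qquad
|\psi_i|\le\gamma_1|\zeta_i|+\theta^{r-1}\bar\omega .
\end{equation}
The pair $(\cA,\cB)$ does not depend on $\theta$. After reordering coordinates, it has one block for each Jordan block of $J$. For a Jordan block of size $q\le r$:
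\begin{itemize}
\item the block of $\cA$ is upper bidiagonal of size $q+k$, with ones on the superdiagonal;
\item its diagonal consists of $q$ zeros followed by $k$ entries $-1$;
\item the block of $\cB$ consists of the last $k+1$ unit vectors.
\end{itemize}
The following lemma is the source of the ratio $(k+1)/r$.

\begin{lemma}\label{lmi}
If $1+c>r/(k+1)$, there is $P\succ0$ such that
\begin{equation}\label{LMI}
P\cA+\cA^\top P\prec2cP,\qquad P\cA+\cA^\top P-P\cB\cB^\top P\prec-2P .
\end{equation}
\end{lemma}

\begin{proof}
Note that $c>0$. It suffices to treat one block. Consider the linear space of triples
\[
\bigl(W,\ \ 2cW-\cA W-W\cA^\top,\ \ \beta\cB\cB^\top-2W-\cA W-W\cA^\top\bigr),
\qquad W=W^\top,\ \beta\in\R .
\]
Suppose one triple consists of positive definite matrices. We may increase $\beta$ until it is positive and then rescale to $\beta=1$. Then $P=W^{-1}$ satisfies \eqref{LMI}.

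Otherwise, the separation theorem gives a nonzero triple $(U,Y,Z)$ of positive semidefinite matrices orthogonal to this space. With $X=Y+Z$, orthogonality means
\begin{equation}\label{dual}
Z\cB=0,\qquad U+2cY-2Z=\cA^\top X+X\cA .
\end{equation}
In particular $X\ne0$. If $Xv=0$, then $Yv=Zv=0$, and \eqref{dual} gives $v^\top Uv=0$. Hence $Uv=0$, and then $X\cA v=0$. So $\ker X$ is invariant under $\cA$, and $E=\im X$ is invariant under $\cA^\top$.

Let $d=\dim E$, and let $d_0\le\min\{d,r\}$ be the algebraic multiplicity of the eigenvalue $0$ of $\cA^\top|_E$. The other eigenvalues equal $-1$, so this restriction has trace $d_0-d$. Let $X^+$ be the pseudoinverse and put $a=\tr(X^+Z)$. Since $0\preceq Z\preceq X$, we have $0\le a\le\rank Z$. Multiplying \eqref{dual} by $X^+$ and taking traces gives $c(d-a)-a\le d_0-d$, that is,
\begin{equation}\label{trace}
(1+c)(d-a)\le d_0 .
\end{equation}

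If $Z=0$, this contradicts $c>0$. If $Z\ne0$, choose $v\in\im Z\subset E$ whose last nonzero entry has the largest possible index. Since $Z\cB=0$, this index is at most $q-1$. Each of the next $k+1$ multiplications by $\cA^\top$ raises it by exactly one. The vectors $\cA^\top v,\dots,(\cA^\top)^{k+1}v$ therefore lie in $E$ and are independent modulo $\im Z$. Thus $d-a\ge d-\rank Z\ge k+1$. Now \eqref{trace} gives $1+c\le r/(k+1)$, a contradiction.
\end{proof}

Neighbors exchange their filter states together with their plant states. The extended local error is
\[
\be_i=\sum_ja_{ij}(\zeta_i-\zeta_j)+b_i\zeta_i
=\Bigl(D_\theta e_i,\ \sum_ja_{ij}(w_i-w_j)+b_iw_i\Bigr).
\]
The command is
\begin{equation}\label{law}
\nu_i(t)=-g\,\cB^\top P\,\be_i(t^i_l),\qquad t\in[t^i_l,t^i_{l+1}).
\end{equation}
The first event $t_0^i$ is the first attack-free time. With $\delta_i(t)=\be_i(t_l^i)-\be_i(t)$ and parameters $\sigma,\tau>0$, the later events are
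\begin{equation}\label{trig}
t^i_{l+1}=\inf\{t\ge t^i_l+\tau:\ \alpha(t)=1,\ |\delta_i(t)|>\sigma|\be_i(t)|\}.
\end{equation}
Events occur at attack-free times because $\alpha$ is right-continuous. The events of each follower are at least $\tau$ apart, so there is no Zeno behavior and solutions exist for all time.

\subsection{Stability Analysis}

We first bound the sampling error in a way that does not involve the number of attacks.

\begin{lemma}\label{sampling}
Let $\zeta$ be locally absolutely continuous, and let each $\be_i$ be a fixed linear function of $\zeta$, sampled by \eqref{trig}. Suppose that almost everywhere
\[
|\dot\zeta|\le K\Bigl(|\zeta|+\bar\omega+\alpha\sum_i|\be_i(t_l^i)|\Bigr),
\]
where $t^i_l$ is the latest event of follower $i$. Then there are $C,\tau_0>0$, depending only on $K$ and the linear functions, such that for $\sigma\le1$ and $\tau\le\tau_0$,
\[
|\delta_i(t)|\le C(\sigma+\tau)(|\zeta(t)|+\bar\omega)\qquad\text{whenever }\alpha(t)=1 .
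\]
\end{lemma}

\begin{proof}
We may assume $\bar\omega>0$, since the case $\bar\omega=0$ follows by taking a limit. Put $a(t)=|\zeta(t)|+\bar\omega$, and let $\hat a(t)$ be the maximum of $a$ on $[\max\{0,t-\tau\},t]$.

At an attack-free time, either $t-t^i_l<\tau$ or $|\delta_i(t)|\le\sigma|\be_i(t)|$. In both cases $|\be_i(t^i_l)|\le C\hat a(t)$. Hence $|\dot\zeta|\le K'\hat a$ almost everywhere, for some constant $K'>0$.

Take $\tau_0=1/(4K')$. We claim that $\hat a<2a$ at all times. This holds at $t=0$. Up to a first time $t$ of equality we would have $|\dot a|\le2K'a$. That gives $\hat a(t)\le e^{1/2}a(t)<2a(t)$, a contradiction.

If $t-t_l^i<\tau$, it follows that $|\zeta(t)-\zeta(t_l^i)|\le2K'\tau\hat a(t)\le4K'\tau a(t)$. In the other case $|\delta_i(t)|\le C\sigma a(t)$.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\bar\omega<\infty$, and fix $\eta>0$ and $0\le k\le r-1$. Consider either of the following classes of attacks:
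\begin{enumerate}
\item[(a)] length rate $T<(k+1)/r$, with no condition on the frequency;
\item[(b)] length rate $T<1$ and frequency $F<\infty$.
\end{enumerate}
Then there are $P,\theta,\sigma,\tau$ such that the controller \eqref{filter}, \eqref{law}, \eqref{trig} gives
\begin{equation}\label{iss}
|e(t)|\le C\bigl(e^{-\eta t}|e(0)|+\bar\omega\bigr)\qquad(t\ge0)
\end{equation}
for every attack in the class. The parameters depend only on $A$, $B$, the graph, $\gamma$, $k$, $\eta$, $T$ and, in case (b), $F$. If $\bar\omega=0$, the bounds \eqref{dur} and \eqref{freq} are needed only for $s=0$.
\end{theorem}

\begin{proof}
In case (a), choose $c$ with $1+c>r/(k+1)$ and $(1+c)T<1$. Take $P$ from Lemma \ref{lmi} and set $P_0=P_1=P$.

In case (b), choose $c>0$ with $(1+c)T<1$. Let $P_1=P$ satisfy the second inequality in \eqref{LMI}; Lemma \ref{lmi}, applied with a larger constant, provides such a matrix. Since $\cA-cI$ is Hurwitz, there is also $P_0\succ0$ with $P_0\cA+\cA^\top P_0\prec2cP_0$.

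Define the norms
\[
V_j(\zeta)=\bigl(\zeta^\top(\Xi\otimes P_j)\zeta\bigr)^{1/2},\qquad j=0,1 .
\]
Choose $\mu\ge1$ with $\mu^{-1}V_0\le V_1\le\mu V_0$, taking $\mu=1$ in case (a). None of these objects depends on $\theta$.

By \eqref{ext} and \eqref{law}, the closed loop is
\[
\dot\zeta=\theta\bigl(I\otimes\cA-\alpha gH\otimes\cB\cB^\top P\bigr)\zeta
-\alpha\theta g(I\otimes\cB\cB^\top P)\delta+\psi .
\]
When $\alpha=1$, the first term contributes to the derivative of $V_1^2$ the amount
\[
\theta\zeta^\top\bigl[\Xi\otimes(P\cA+\cA^\top P)-g(\Xi H+H^\top\Xi)\otimes P\cB\cB^\top P\bigr]\zeta
\le-2\theta V_1^2 ,
\]
by \eqref{graph} and \eqref{LMI}. When $\alpha=0$, it contributes at most $2c\theta V_0^2$ to the derivative of $V_0^2$.

Put $v(t)=V_{\alpha(t)}(\zeta(t))$. Between jumps of $\alpha$ we obtain, almost everywhere,
\[
\dot v\le\bigl[\theta(1+c)(1-\alpha)-\theta+\gamma_2\bigr]v+C_\theta(\alpha|\delta|+\bar\omega).
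\]
The constant $\gamma_2$ comes from the bound on $\psi_i$ in \eqref{ext} and does not depend on $\theta$. Fix $\theta\ge1$ with
\begin{equation}\label{gain}
\theta\bigl(1-(1+c)T\bigr)\ge\eta+\gamma_2+1+2F\ln\mu ,
\end{equation}
omitting the last term in case (a). By Lemma \ref{sampling}, we can then choose $\sigma$ and $\tau$ so small that $C_\theta\alpha|\delta|\le v+\bar\omega$.

Each jump of $\alpha$ multiplies $v$ by at most $\mu$, and $(s,t]$ contains at most $2\mathsf n(s,t)+1$ jumps. Therefore
\[
v(t)\le\Phi(t,0)v(0)+C\bar\omega\int_0^t\Phi(t,s)\,ds,
\]
where
\[
\Phi(t,s)=\mu^{2\mathsf n(s,t)+1}\exp\bigl(\theta(1+c)\Omega(s,t)-(\theta-\gamma_2-1)(t-s)\bigr).
\]
The attack bounds and \eqref{gain} give $\Phi(t,s)\le Ce^{-\eta(t-s)}$. Also $|e|\le Cv$, and $v(0)\le C|e(0)|$ because $w(0)=0$. This proves \eqref{iss}. If $\bar\omega=0$, only $\Phi(t,0)$ is used.
\end{proof}

\begin{remark}
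The condition $T<1$ cannot be relaxed for unstable agents, since $T=1$ allows a permanent attack. Case (b) combines standard tools, and it is included because it applies to the actuator of \cite{ZY} for every $r$. In both cases the price is high gain: $\theta$ grows and $\tau$ shrinks as $T$ approaches its bound.
\end{remark}

\subsection{Combination with the Optimal Policy}

The performance index of \cite{ZY} is
\[
\mathcal J_i=\int_0^\infty\Bigl(e_i^\top Q_{ii}e_i+u_i^\top R_{ii}u_i+\sum_{j:\,a_{ij}>0}u_j^\top R_{ij}u_j\Bigr)dt .
\]
As in that paper, we take the optimal policies $u_i^*(e_i)$ from the coupled Hamilton--Jacobi--Bellman equations as given. Let $\mathcal J_i^*$ be their costs under continuous, attack-free operation.

\begin{Assumption}\label{A3}
The policies $u_i^*$ are globally Lipschitz and vanish at $0$. Their continuous attack-free closed loop satisfies $\int_s^\infty|e|^2\le C|e(s)|^2$ for every initial time $s$ and every initial error.
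\end{Assumption}

The integral bound holds if $Q_{ii}\succ0$ and the value functions have quadratic upper bounds. Given $T_0>0$, the combined controller runs as follows.
\begin{enumerate}
\item Until $t_s=\inf\{t:\Omega(0,t)>\kappa+T_0t\}$, keep the filters at rest and apply $u_i=\alpha u_i^*(e_i(t_l^i))$. Use the trigger \eqref{trig} with $e_i$ in place of $\be_i$.
\item If $t_s<\infty$, apply zero input for a time $\tau$, and then start the controller of Theorem \ref{main}.
\end{enumerate}

\begin{theorem}\label{opt}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\bar\omega=0$. Fix $\epsilon>0$ and one of the attack classes of Theorem \ref{main}, with its bounds imposed for all $s\le t$. There are $T_0,\eta_0>0$ such that, for all small enough $\sigma$ and $\tau$, the combined controller gives $|e(t)|\le Ce^{-\eta_0t}|e(0)|$ for every attack in the class. If no attack occurs, it also gives $|\mathcal J_i-\mathcal J_i^*|\le\epsilon|e(0)|^2$.
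\end{theorem}

\begin{proof}
Let $\bar e$ solve the continuous attack-free loop, and put $I(t)=\int_t^\infty|\bar e|^2$. Assumption \ref{A3} gives $\dot I\le-I/C$. The bound $|\dot{\bar e}|\le C|\bar e|$ gives $|\bar e(t)|^2\le CI(t)$. So this loop is uniformly exponentially stable. Fix $L$ such that $|\bar e(s+L)|\le|\bar e(s)|/4$ for all solutions and all $s$.

Before $t_s$, Lemma \ref{sampling} shows that the applied input differs from $u^*(e)$ by at most $C(\sigma+\tau+1-\alpha)|e|$. Let $\bar e(s)=e(s)$. Gronwall's inequality gives
\begin{equation}\label{gron}
|e(t)-\bar e(t)|\le C_L\bigl(\sigma+\tau+\Omega(s,t)\bigr)|e(s)|,\qquad s\le t\le\min\{s+L,t_s\}.
\end{equation}
If $C_L(\sigma+\tau)\le1/4$ and $s+L\le t_s$, then
\[
|e(s+L)|\le\tfrac12\exp\bigl(2C_L\Omega(s,s+L)\bigr)|e(s)| .
\]
Take $T_0=\ln2/(4LC_L)$ and $\eta_0=\ln2/(2L)$. Iterating proves the decay bound up to $t_s$. The pause of length $\tau$ costs a constant factor. After it, Theorem \ref{main} applies with $\eta=\eta_0$.

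If there is no attack, then $t_s=\infty$. The costs incurred after a time $L'$ are at most $Ce^{-2\eta_0L'}|e(0)|^2$ in both loops. By \eqref{gron} with $L'$ in place of $L$, and by the input estimate, the costs on $[0,L']$ differ by at most $C_{L'}'(\sigma+\tau)|e(0)|^2$. Choose $L'$ large and then $\sigma+\tau$ small.
\end{proof}

\section{Limits of Arbitrary Causal Controllers}\label{s4}

A \emph{causal controller} is a deterministic rule that, for given initial states, assigns locally integrable inputs to every attack signal. The inputs on $[0,t)$ may depend only on the signal on $[0,t)$. The rule may be centralized, nonlinear and time-varying, and it may know every $f_i$. With a hold of order $k$, it may choose any solution of $\pi(\D)u_i=0$ when an attack begins.

\begin{theorem}\label{converse}
Let Assumption \ref{A1} hold, let $(A,B)$ be controllable with index $r$, and let $0\le k\le r-2$ and $\kappa>0$. Suppose that, for some integer $1\le j\le r-1-k$, the number $\rho=(k+j)/r$ satisfies $\rho<T<1$ and
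\begin{equation}\label{cond}
\Bigl(\frac\rho T\Bigr)^{k+j}\Bigl(\frac{1-\rho}{1-T}\Bigr)^{r-k-j}>\binom{r}{k+j}^{1/j}.
\end{equation}
Then there are affine maps $f_0,\dots,f_N$, satisfying Assumption \ref{A2} with $\bar\omega=0$, and initial states with the following property. For every hold of order $k$ and every causal controller,
\[
\sup_\alpha\ \sup_{t\ge0}|e(t)|=\infty ,
\]
where $\alpha$ ranges over the attacks that satisfy \eqref{dur}.
\end{theorem}

\begin{proof}
Put $m=r-1-k\ge1$ and $c=(1-T)/T$. We first study a scalar game that does not depend on $\pi$, and then embed it in the MAS.

\medskip\noindent\emph{Step 1: a seminorm.}
For a function $y\in C^m[0,\infty)$, write $\chi=(y,y',\dots,y^{(m)})$. A \emph{response} is a map $\alpha\mapsto y[\alpha]\in C^m[0,\infty)$ with two properties:
\begin{itemize}
\item $y[\alpha]$ is a polynomial of degree less than $r$ on each attack interval;
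\item signals that agree on $[0,t)$ give the same $\chi$ on $[0,t]$. In particular, $\chi(0)$ does not depend on $\alpha$.
\end{itemize}
Multiplying a response by a scalar or rescaling time gives another response. So does fixing an initial piece of $\alpha$ and restarting the clock at its end. We write $y[0]$ for the output under permanent attack and $y[1]$ for the output without attack. For $L>0$, let
\[
S_L(y)=\sup_\alpha\ \sup_{0\le t\le L}\ e^{\,t-\Omega(0,t)/T}\,|\chi[\alpha](t)|,
\]
where $\alpha$ is unrestricted. The weight grows at rate $1$ without attack and decays at rate $c$ under attack.

For $Q\in\R[z]/(z^r)$, define
\[
\|Q\|_L=\sup\bigl\{|(Q(\D)y[0])(0)|:\ S_L(y)\le1\bigr\}.
\]
This is finite, since $y[0]$ is a polynomial of degree less than $r$ bounded by $e^{cL}$ on $[0,L]$. It is a seminorm, and it is nonincreasing in $L$. Let $\|Q\|$ be its limit as $L\to\infty$. We claim that, for $0<h<1/c$,
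\begin{align}
\|(1-hz)Q\|&\ge(1-ch)\|Q\| &&\text{for all }Q,\label{ineqA}\\
\|(1-hz)Q\|&\ge(1+h)\|Q\| &&\text{if }\deg Q\le m-1.\label{ineqB}
\end{align}

Restart $y$ after an attack on $[0,s)$. The new response $\tilde y$ has $S_L(\tilde y)\le e^{cs}S_{L+s}(y)$ and $\tilde y[0]=y[0](s+\cdot)$. By Taylor's formula, $\|e^{sz}Q\|_{L+s}\le e^{cs}\|Q\|_L$. Hence
\begin{equation}\label{shift}
\|e^{sz}Q\|\le e^{cs}\|Q\|\qquad(s\ge0).
\end{equation}
Now \eqref{ineqA} follows from the identity $Q=h^{-1}\int_0^\infty e^{-s/h}e^{sz}(1-hz)Q\,ds$.

Next let $S_{2L}(y)\le1$, and restart after an attack-free interval $[0,s)$ with $s\le L$. The new response has $S_L\le e^{-s}$ and initial vector $\chi[1](s)$. Therefore
\[
|(R(\D)y[1])(s)|\le e^{-s}\|R\|_L\qquad\text{whenever }\deg R\le m .
\]
If $\deg Q\le m-1$, the function $\varphi=Q(\D)y[1]$ is $C^1$, and
\[
\varphi(0)=\frac1h\int_0^Le^{-s/h}(\varphi-h\varphi')(s)\,ds+e^{-L/h}\varphi(L).
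\]
Thus $\|Q\|_{2L}\le(1+h)^{-1}\|(1-hz)Q\|_L+e^{-L}\|Q\|_L$. Letting $L\to\infty$ gives \eqref{ineqB}.

\medskip\noindent\emph{Step 2: the seminorm vanishes.}
By \eqref{shift}, its null space is invariant under multiplication by $z$. It is therefore the ideal $(z^d)$ for some $0\le d\le r$. If $1\le d\le m$, then $Q=z^{d-1}$ satisfies $\|(1-hz)Q\|=\|Q\|>0$, which contradicts \eqref{ineqB}.

Suppose $d>m$. Then $\|\cdot\|$ is a norm on $\R[z]/(z^d)\cong\R^d$. Let $\mathcal K$ be its unit ball. Choose $h=(T-\rho)/(1-T)$, so that
\[
1-ch=\rho/T,\qquad 1+h=(1-\rho)/(1-T).
\]
Let $\Gamma$ be multiplication by $(1-hz)^j$. Its determinant is $1$. Let $\mathcal Y$ be the space of polynomials of degree at most $m-j$. It has dimension $q=r-k-j$. Put $\mathcal Z=\Gamma\mathcal Y$. Applying \eqref{ineqA} and \eqref{ineqB} $j$ times each gives
\[
\Gamma\mathcal K\supset(1-ch)^j\mathcal K,\qquad
\Gamma\mathcal K\cap\mathcal Z\supset(1+h)^j(\mathcal K\cap\mathcal Z).
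\]

Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$. Every origin-symmetric convex body $\mathcal C\subset\R^d$ satisfies
\[
\operatorname{vol}_d\mathcal C\ \le\ \operatorname{vol}_q(\mathcal C\cap\mathcal Z)\,\operatorname{vol}_{d-q}(\Pi\mathcal C)\ \le\ \binom dq\operatorname{vol}_d\mathcal C .
\]
The left inequality follows from Fubini's theorem, because the central section is the largest by the Brunn--Minkowski inequality. The right one is the Rogers--Shephard inequality \cite{RS}.

Apply the left inequality to $\mathcal K$ and the right one to $\Gamma\mathcal K$. The two bodies have equal volume, so
\[
(1-ch)^{j(d-q)}(1+h)^{jq}\le\binom dq .
\]
Replacing $d$ by $r$ can only decrease the left side and increase the right side. The resulting inequality contradicts \eqref{cond}. Hence $d=0$.

We can now fix $L$ with $\sum_{i=0}^m\|z^i\|_L\le1/3$. Then $S_L(y)\ge3|\chi(0)|$ for every response. So every response with $\chi(0)\ne0$ admits a signal and a time $t\in(0,L]$ with
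\begin{equation}\label{round}
\ln|\chi(t)|\ge\ln|\chi(0)|+1-\frac{Tt-\Omega(0,t)}{T}.
\end{equation}

\medskip\noindent\emph{Step 3: an admissible attack.}
Fix a response with $\chi(0)\ne0$. The attacker uses \eqref{round} repeatedly, on a shorter time scale whenever its remaining budget is smaller. Choose $M\ge\max\{2L,m\}$ with
\[
\frac{L^2}{TM}+\frac{2mL}{M}\le\frac12 .
\]
Put $\bar\beta=\kappa/2$, $\beta_0=\bar\beta$, $t_0=0$ and $\Lambda_\vartheta=\diag(\vartheta^m,\dots,\vartheta,1)$.

In round $l$, let $\vartheta_l=M/\beta_l$ and apply \eqref{round} to the response $s\mapsto\vartheta_l^my(t_l+s/\vartheta_l)$. This extends the signal to a time $t_{l+1}\le t_l+L\beta_l/M$. With
\[
\Delta_l=T(t_{l+1}-t_l)-\Omega(t_l,t_{l+1}),\qquad a_l=\Delta_l/\beta_l,
\]
it gives
\begin{equation}\label{round2}
\ln|\Lambda_{\vartheta_l}\chi(t_{l+1})|\ge\ln|\Lambda_{\vartheta_l}\chi(t_l)|+1-Ma_l/T .
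\end{equation}
Set $\beta_{l+1}=\min\{\bar\beta,\beta_l+\Delta_l\}$. Since $|a_l|\le L/M\le1/2$, we have $0<\beta_{l+1}\le\bar\beta$.

Because $-\Delta_l\le\beta_l-\beta_{l+1}$, a run of complete rounds contributes at most $\bar\beta$ to $\Omega(s,t)-T(t-s)$. An interval $[s,t]$ meets at most two further rounds, each of length at most $\bar\beta/2$. So the signal that follows finitely many rounds and then stops attacking satisfies \eqref{dur}.

Consider the potential
\[
\Psi_l=\ln|\Lambda_{\vartheta_l}\chi(t_l)|+\frac MT\Bigl(\ln\beta_l+\frac{t_l}{\bar\beta}\Bigr).
\]
We have $|\ln(\beta_{l+1}/\beta_l)|\le2L/M$. Replacing $\vartheta_l$ by $\vartheta_{l+1}$ therefore changes the left side of \eqref{round2} by at most $2mL/M$. Whether or not the cap $\bar\beta$ is active,
\[
\ln\frac{\beta_{l+1}}{\beta_l}+\frac{t_{l+1}-t_l}{\bar\beta}\ge\ln(1+a_l)\ge a_l-a_l^2 .
\]
It follows that
\[
\Psi_{l+1}-\Psi_l\ge1-\frac{2mL}M-\frac{Ma_l^2}T\ge\frac12 .
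\]
Since $M/T\ge m$ and $\beta_l\le\bar\beta$, the matrices $\beta_l^{M/T}\Lambda_{\vartheta_l}$ are bounded. With $\lambda=M/(T\bar\beta)$, we conclude that
\begin{equation}\label{blow}
e^{\lambda t_l}|\chi(t_l)|\to\infty .
\end{equation}
The number $\lambda$ does not depend on the response.

\medskip\noindent\emph{Step 4: embedding in the MAS.}
Take
\[
f_0(x)=(J+\lambda I)x,\qquad f_i(x)=(BK_0+\lambda I)x-(J+\lambda I)\iota_i .
\]
Then Assumption \ref{A2} holds, $\bar\omega=0$, and $\dot\xi_1=(J+\lambda I)\xi_1+Bu_1$. Choose a block of size $r$, and let $\xi_1(0)$ be its last unit vector.

Let $\varphi$ be $e^{-\lambda t}$ times the first coordinate of $\xi_1$ in this block. Then $\varphi,\dots,\varphi^{(r-1)}$ are $e^{-\lambda t}$ times the coordinates of the block. Also $\varphi^{(r)}=e^{-\lambda t}\ell(u_1)$ for a linear functional $\ell$.

Given any hold $\pi$ and any causal controller, put $y=\pi(\D+\lambda)\varphi\in C^m$. On each attack interval,
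\[
y^{(r)}=e^{-\lambda t}\ell(\pi(\D)u_1)=0 .
\]
So $y$ is a response. Since $\pi$ is monic, $y^{(m)}(0)=1$. Finally, $e^{\lambda t}|\chi(t)|\le C_\pi|e(t)|$, and \eqref{blow} completes the proof.
\end{proof}

We now combine the two directions. Call $T\in[0,1)$ \emph{tolerable} for $(r,k)$ if the following holds for every $\kappa$ and every system of index $r$ that satisfies Assumptions \ref{A1} and \ref{A2} with $\bar\omega=0$. Some causal controller with a hold of order $k$ achieves $|e(t)|\le Ce^{-\eta t}|e(0)|$, for some $C,\eta>0$, under all attacks satisfying \eqref{dur}. Let $T^*(r,k)$ be the supremum of the tolerable rates.

\begin{corollary}\label{cor}
Let $0\le k\le r-1$. Then $T^*(r,k)=1$ if and only if $k=r-1$. Moreover,
\[
\frac{k+1}{r}\ \le\ T^*(r,k)\ \le\ \frac{k+1}{r}+\frac43\,r^{-1/3}.
\]
If $r\to\infty$ and $k/\ln r\to\infty$, then $T^*(r,k)=(1+o(1))(k+1)/r$.
\end{corollary}

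\begin{proof}
The lower bound, and with it the case $k=r-1$, is Theorem \ref{main}(a).

Let $j\ge1$ and $\rho=(k+j)/r$, and let $T>\rho$ be tolerable. Then $j\le r-1-k$, and \eqref{cond} must fail. Taking logarithms and dividing by $r$ gives
\begin{equation}\label{KL}
\int_\rho^T\frac{s-\rho}{s(1-s)}\,ds\ \le\ \frac1{jr}\ln\binom r{k+j}\ \le\ \frac{\min\{\ln2,\ \rho\ln r\}}{j}.
\end{equation}
If $k\le r-2$, take $j=1$. The integral diverges as $T\to1$, so $T^*<1$.

The integral is at least $2(T-\rho)^2$. Hence $T^*\le(k+j)/r+\sqrt{\ln2/(2j)}$ for every $j\ge1$. Taking $j=\lceil r^{2/3}/2\rceil$ gives the upper bound, because $\frac12+\sqrt{\ln2}<\frac43$.

The integral is also at least $(T-\rho)^2/(2T)$, so $(T-\rho)^2/(\rho T)\le2\ln r/j$. Take $j=\lceil\sqrt{k\ln r}\rceil$. Then $j/k\to0$ and $\ln r/j\to0$, which proves the last claim.
\end{proof}

\begin{remark}
The controller in Theorem \ref{converse} may communicate continuously whenever the channel is free. For $k\le r-2$ and $T$ near one, the frequency condition of Theorem \ref{main}(b) therefore cannot be removed by faster sampling or by a better Lyapunov function. The converse concerns the worst agents in the class. A particular MAS, such as one with stable agents, may tolerate more.
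\end{remark}

\section{Examples}\label{s5}
The examples are analytical, and no numerical simulation is used.

\subsection{Fully actuated agents}
The followers in the example of \cite{ZY} have $A=I_2$ and $B=0.9I_2$, so $r=1$. Theorem \ref{main}(a) applies without a filter. For a compatible formation, it replaces $F\le0.0319$ and $T<0.08$ by the single condition $T<1$. The particular leader used in \cite{ZY} has an unbounded mismatch and is not covered; see Remark \ref{mismatch}.

\subsection{Second- and third-order agents}
Let $r=2$ and $k=0$. With $j=1$, condition \eqref{cond} reads $8T(1-T)<1$. So with the zero-input actuator, no length rate above $(2+\sqrt2)/4\approx0.854$ is tolerable.

One filter state removes this obstruction. For $k=1$, the unforced block of $\cA$ is $\dot y=v$, $\dot v=w$, $\dot w=-w$. For $0<\varepsilon<1$, put
\[
p_1=\varepsilon y,\qquad p_2=(1+\varepsilon^2)y+v,\qquad p_3=(v+w)/\varepsilon,\qquad V^2=p_1^2+p_2^2+p_3^2 .
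\]
Along this flow, at nonzero states,
\[
V\dot V=-(1+\varepsilon^2)p_1^2-\varepsilon^3p_1p_2+\varepsilon^2p_2^2+\varepsilon p_2p_3<2\varepsilon V^2 .
\]
The derivatives of $V^2$ in the input directions $v$ and $w$ both vanish only when $p_2=p_3=0$. There $V\dot V=-(1+\varepsilon^2)V^2$. By compactness of the unit sphere, a large multiple of this quadratic form satisfies \eqref{LMI} with $c=2\varepsilon$. It therefore covers every $T<1/(1+2\varepsilon)$.

For $r=3$ and $k=j=1$, condition \eqref{cond} reads $T^2(1-T)<4/81$. Hence $2/3\le T^*(3,1)<0.945$, whereas $T^*(3,2)=1$. The upper bound applies in particular to an actuator that keeps its last input.

\section{Conclusion}\label{s6}
For triangular Lipschitz agents of index $r$ in a compatible formation, a filter of order $k$ in the actuator allows event-triggered control under DoS attacks of any frequency and any length rate below $(k+1)/r$. Among deterministic causal controllers with linear time-invariant holds, this value is asymptotically exact for the class. The least order that covers every length rate below one is exactly $r-1$. We have not determined the exact value of $T^*(r,k)$ for $k\le r-2$. Input constraints and independent attacks on different links are also not treated.

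\end{document}
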